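# A short convergence proof for the relaxed inertial proximal method in quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Maingé's two convergence theorems for the relaxed inertial proximal method, applied to a continuously differentiable quasiconvex function that is bounded below on a real Hilbert space. The stepsizes stay away from 0, the relaxation factors from 0 and 2, and the inertial factors from 1. One theorem assumes a summability condition on the inertial terms, and the other a smallness condition on the inertial factors. We obtain both from one telescoping estimate. The smallness condition is weakened in the process, and the inertial factors need not be nondecreasing.

**Keywords** Quasiconvex function · Proximal method · Inertia · Relaxation

**Mathematics Subject Classification** 90C26 · 65K05

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. This note concerns the problem

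$$\min_{x\in\mathcal H} f(x), \tag{1}$$

where $f:\mathcal H\to\mathbb R$ is smooth and quasiconvex (Definition 2.1). We write $S=\operatorname{argmin}_{\mathcal H}f$ for its solution set, which may be empty.

Inertial proximal methods come from discretizing the heavy ball equation

$$x''(t)+\gamma x'(t)+\nabla f(x(t))=0,\qquad \gamma>0. \tag{2}$$

They were developed for convex functions and monotone operators in [1–3]. Goudou and Munier [8] studied (2) and a proximal version of it for quasiconvex $f$. Maingé [11] then analyzed the following scheme.

**Inertial and Relaxed Proximal Algorithm.** Starting from $x_0,x_1\in\mathcal H$, for $n\ge1$ put $v_n=x_n+\theta_n(x_n-x_{n-1})$ and

$$y_n\in\operatorname{argmin}_{x\in\mathcal H}\Big\{f(x)+\frac1{2\lambda_n}|x-v_n|^2\Big\}, \tag{3a}$$

$$x_{n+1}=(1-w_n)v_n+w_ny_n. \tag{3b}$$

The standing hypotheses are

$$f\text{ is quasiconvex, continuously differentiable and bounded below}, \tag{4}$$

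$$\lambda_n\ge\lambda>0,\qquad 0\le\theta_n\le\theta<1,\qquad 0<w:=\inf_n w_n\le\sup_n w_n<2. \tag{5}$$

With $\rho:=\inf_n(2-w_n)/w_n>0$, Theorems 3.1 and 3.2 of [11] can be stated together.

**Theorem 1.1** ([11]) *Assume (4), (5) and one of the conditions*

$$\sum_n\theta_n|x_n-x_{n-1}|^2<\infty, \tag{6}$$

$$(\theta_n)\text{ is nondecreasing and }\ \theta<\min\Big\{\frac{\rho}{\rho+2},\frac13\Big\}. \tag{7}$$

*Then any sequences generated by (3) have the following properties.*

*(r1) If $S\ne\emptyset$, then $\sum_n|x_n-x_{n-1}|^2<\infty$, $\sum_n|x_n-y_n|^2<\infty$, the sequence $(f(y_n))$ converges, and $(x_n)$ converges weakly to a critical point $x_*$ of $f$. The convergence is strong if $x_*\notin S$.*

*(r2) If $S\neq\emptyset$ and $\limsup_n\lambda_n=\infty$, then $x_*\in S$.*

*(r3) If $f$ has no critical point, then $(x_n)$ is unbounded.*

In [11] the bound in (7) is written $\delta/(\delta+\max\{1,2\delta\})$, with $\delta=\rho/2$. We know of no other proof of this theorem. The later papers [7,9] deal mainly with strongly quasiconvex problems.

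The proof in [11] shows that the distances from $x_n$ to the points of a sublevel set converge, and then applies Opial's lemma. Under (7), a separate Lyapunov argument is needed first, to derive (6). The streamlined analysis of inertial fixed point iterations in [12] (see also [6]) has the same stages: a monotone Lyapunov sequence, a lower bound for it, convergence of distances, and Opial's lemma.

Our aim is to replace these stages by one summation. It handles (6) at the same time as the condition

$$\theta(1+\theta)<\rho(1-\theta)^2, \tag{8}$$

which is weaker than (7) and involves no monotonicity. Three observations shorten the proof.

- The increment of $|x_n-q|^2$, plus a suitable multiple of $|x_n-x_{n-1}|^2$, satisfies a first order recursion with factor $\theta_n$. Summing it gives all the estimates needed under either hypothesis, so no Lyapunov sequence is constructed.
- Weak and strong convergence both follow from the linear recursion for $x_n-x_{n-1}$, read along one direction or in norm. Convergence of distances is never needed.
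- It suffices to compare with points $q$ such that $f(q)\le f(y_n)$ for *large* $n$. The strong convergence lemma then has no nonemptiness hypothesis to verify, and (r3) follows in a few lines.

*Remark 1.1* Several ingredients are borrowed. Summation of positive parts (Proposition 2.2) goes back to [1,3]. The one-step inequalities (13) and (14) are standard; see [3,11] and especially [12, Lemma 2]. Attouch and Cabot [4] sum such inequalities with weights to treat general inertial factors for monotone operators. For constant parameters, (8) is the known condition in that setting [12, Sect. 4.3]. The ball argument of Lemma 3.2 is used in [11], and has earlier counterparts for Fejér sequences [5, Chap. 5] and quasiconvex subgradient methods [10]. The comparisons of function values in the proof of Theorem 3.1 follow [11], and the last step in identifying two weak cluster points is the usual one from the proof of Opial's lemma [13].

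## 2 Basic results and preliminaries

**Definition 2.1** A function $f:\mathcal H\to\mathbb R$ is *quasiconvex* if each sublevel set $\{x: f(x)\le\alpha\}$ is convex.

The first proposition collects classical facts.

**Proposition 2.1** *Under (4), the function $f$ is weakly lower semicontinuous, the minimum in (3a) is attained whenever $\lambda_n>0$, and*

$$f(q)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),y-q\rangle\ge0. \tag{9}$$

*Proof* The sublevel sets are closed and convex, hence weakly closed. The function minimized in (3a) is therefore weakly lower semicontinuous. It is also coercive, so it has a minimizer. If $f(q)\le f(y)$, then $f(y+t(q-y))\le f(y)$ for $t\in[0,1]$, and differentiating at $t=0$ gives (9). ∎

The second is our only auxiliary result on sequences. Note that $a_n$ may be negative.

**Proposition 2.2** *Suppose that $a_{n+1}\le\theta_na_n+b_n$ for $n\ge k$, where $a_n\in\mathbb R$, $b_n\ge0$ and $0\le\theta_n\le\theta<1$. Then*

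$$(1-\theta)\sum_{n=k}^Na_n\le|a_k|+\sum_{n=k}^Nb_n\qquad\text{for all }N\ge k.$$

*Proof* With $[t]_+=\max\{t,0\}$ we have $[a_{n+1}]_+\le\theta[a_n]_++b_n$. Hence $A=\sum_{n=k}^N[a_n]_+$ satisfies $A\le|a_k|+\theta A+\sum_{n=k}^Nb_n$. Since $\sum_{n=k}^Na_n\le A$, the claim follows. ∎

## 3 Convergence analysis

Throughout this section, $(x_n)$ and $(y_n)$ are generated by (3), and (4), (5) hold. Put

$$d_n=x_n-x_{n-1},\qquad g_n=v_n-x_{n+1},\qquad s_n(q)=\langle g_n,y_n-q\rangle .$$

The definition of $v_n$, relation (3b) and the optimality condition for (3a) give

$$d_{n+1}=\theta_nd_n-g_n,\qquad g_n=w_n(v_n-y_n)=w_n\lambda_n\nabla f(y_n). \tag{10}$$

Thus, by (9),

$$f(q)\le f(y_n)\ \Longrightarrow\ s_n(q)\ge0. \tag{11}$$

Also, (3b) can be written $w_n(y_n-x_n)=d_{n+1}-(1-w_n)\theta_nd_n$, so that

$$w\,|y_n-x_n|\le|d_{n+1}|+|d_n|. \tag{12}$$

We need two lemmas. The first contains the main estimate.

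**Lemma 3.1** *Assume (6) or (8), and let $q$ satisfy $f(q)\le f(y_n)$ for all large $n$. Then $(x_n)$ is bounded, $\sum_n|d_n|^2<\infty$ and $\sum_n|s_n(q)|<\infty$.*

*Proof* Write $\phi_n=|x_n-q|^2$ and $s_n=s_n(q)$. By (11) there is $k\ge2$ such that $s_{n-1}\ge0$ for $n\ge k$. Expanding the squares, and using $v_n=y_n+g_n/w_n$ in the second line, we find

$$|v_n-q|^2=\phi_n+\theta_n(\phi_n-\phi_{n-1})+(1+\theta_n)\theta_n|d_n|^2,$$

$$\phi_{n+1}=|v_n-q-g_n|^2=|v_n-q|^2-2s_n-\frac{2-w_n}{w_n}|g_n|^2 .$$

Therefore

$$\phi_{n+1}-\phi_n+2s_n\le\theta_n(\phi_n-\phi_{n-1})+(1+\theta)\theta_n|d_n|^2-\rho|g_n|^2. \tag{13}$$

By (10), $d_{n+1}$ is the convex combination of $d_n$ and $-g_n/(1-\theta_n)$ with weights $\theta_n$ and $1-\theta_n$. Convexity of $|\cdot|^2$ and $\theta_n\le\theta$ give

$$|d_{n+1}|^2\le\theta_n|d_n|^2+\frac{|g_n|^2}{1-\theta}. \tag{14}$$

Add $\rho(1-\theta)$ times (14) to (13). The terms in $|g_n|^2$ cancel. Since $s_{n-1}\ge0$, the numbers

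$$a_n=\phi_n-\phi_{n-1}+2s_{n-1}+\rho(1-\theta)|d_n|^2$$

satisfy $a_{n+1}\le\theta_na_n+(1+\theta)\theta_n|d_n|^2$ for $n\ge k$. Now apply Proposition 2.2. The differences $\phi_n-\phi_{n-1}$ telescope, and with $C=|a_k|+(1-\theta)\phi_{k-1}$ we get

$$(1-\theta)\Big(\phi_N+2\sum_{n=k}^Ns_{n-1}\Big)+\rho(1-\theta)^2\sum_{n=k}^N|d_n|^2\le C+(1+\theta)\sum_{n=k}^N\theta_n|d_n|^2. \tag{15}$$

Under (6), the right side is bounded in $N$. Under (8), its last term is at most $\theta(1+\theta)\sum_{n=k}^N|d_n|^2$, and moving this to the left leaves a positive coefficient. In both cases the nonnegative quantities $\phi_N$, $\sum_{n=k}^Ns_{n-1}$ and $\sum_{n=k}^N|d_n|^2$ are bounded in $N$. ∎

The second lemma does not require $f$ to have a minimizer.

**Lemma 3.2** *Assume (6) or (8). If $\liminf_nf(y_n)>\inf_{\mathcal H}f$, then $\sum_n|d_n|<\infty$ and $(x_n)$ converges strongly to a critical point of $f$.*

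*Proof* Choose $q\in\mathcal H$ and $\alpha\in\mathbb R$ with $f(q)<\alpha<\liminf_nf(y_n)$. By continuity there is $r>0$ such that $f(q+z)\le\alpha$ whenever $|z|\le r$. Once $f(y_n)\ge\alpha$, (11) gives

$$0\le s_n(q+z)=s_n(q)-\langle g_n,z\rangle\qquad\text{for all }|z|\le r,$$

that is, $r|g_n|\le s_n(q)$. Hence $\sum_n|g_n|<\infty$ by Lemma 3.1.

Since $|d_{n+1}|\le\theta_n|d_n|+|g_n|$, Proposition 2.2 yields $\sum_n|d_n|<\infty$. So $(x_n)$ has a strong limit $x_*$, and $y_n\to x_*$ by (12). Finally, $|\nabla f(y_n)|\le|g_n|/(w\lambda)\to0$, and continuity of $\nabla f$ gives $\nabla f(x_*)=0$. ∎

We can now prove the main result.

**Theorem 3.1** *Assume (4), (5), and either (6) or (8). Then (r1), (r2) and (r3) hold.*

*Proof* (r1) Every $q\in S$ satisfies the hypothesis of Lemma 3.1. So $(x_n)$ is bounded, $\sum_n|d_n|^2<\infty$, and $\sum_n|y_n-x_n|^2<\infty$ by (12). Comparing $y_{n+1}$ with $y_n$ in (3a) gives

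$$f(y_{n+1})\le f(y_n)+\epsilon_n,\qquad \epsilon_n:=\frac{|y_n-v_{n+1}|^2}{2\lambda}.$$

Here $\sum_n\epsilon_n<\infty$, because $y_n-v_{n+1}=(y_n-x_n)-(1+\theta_{n+1})d_{n+1}$. The sequence $f(y_n)+\sum_{j\ge n}\epsilon_j$ is nonincreasing and bounded below, so $f(y_n)$ tends to a limit $m\ge\min f$.

If $m>\min f$, Lemma 3.2 gives strong convergence to a critical point.

Suppose that $m=\min f$. Since $x_n-y_n\to0$ and $f$ is weakly lower semicontinuous, every weak cluster point of $(x_n)$ lies in $S$. Let $p$ and $q$ be two of them. From (10) and $\langle g_n,p-q\rangle=s_n(q)-s_n(p)$ we get

$$|\langle d_{n+1},p-q\rangle|\le\theta_n|\langle d_n,p-q\rangle|+|s_n(p)|+|s_n(q)|.$$

By Lemma 3.1 and Proposition 2.2, $\sum_n|\langle d_n,p-q\rangle|<\infty$, so $\langle x_n,p-q\rangle$ converges. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, whence $p=q$. The bounded sequence $(x_n)$ therefore converges weakly to a point of $S$, which is critical.

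In particular, $x_*\notin S$ can occur only when $m>\min f$, and then the convergence is strong.

(r2) For $q\in S$, (3a) gives $f(y_n)\le\min f+|q-v_n|^2/(2\lambda_n)$. As $(v_n)$ is bounded and $\limsup_n\lambda_n=\infty$, we obtain $m=\min f$. In that case we have just shown that $x_*\in S$.

(r3) If $f$ has no critical point, Lemma 3.2 forces $\liminf_nf(y_n)=\inf f$. Suppose that $(x_n)$ is bounded. Then so is $(y_n)$, by (12), and some subsequence along which $f(y_n)\to\inf f$ converges weakly. By weak lower semicontinuity its limit minimizes $f$. It is thus a critical point, a contradiction. ∎

It remains to check that the second case of Theorem 1.1 is covered.

**Theorem 3.2** *Assume (4), (5) and $\theta<\min\{\rho/(\rho+2),1/3\}$. Then (r1), (r2) and (r3) hold, whether or not $(\theta_n)$ is monotone.*

*Proof* The two bounds on $\theta$ say that $2\theta<\rho(1-\theta)$ and $(1+\theta)/2<1-\theta$. Their product is (8), so Theorem 3.1 applies. ∎

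*Remark 3.1* For $w_n\equiv1$, conditions (7) and (8) give the same bound $\theta<1/3$, and the gain is that $(\theta_n)$ may vary arbitrarily in $[0,\theta]$. For $w_n\equiv1/2$, condition (8) allows every $\theta<1/2$, while (7) still requires $\theta<1/3$.
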